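# Fractional Starvation Exponents in CSMA Wireless Networks with Fixed-Length Packets

Claude

*Autonomous unpublished manuscript*

*Abstract*— The trap theory of Kai and Liew ties the time for which a link starves to the depths of traps, which are integers. We determine when this theory gives the right exponent for fixed-length packets, and how far off it can be. The setting is the ideal CSMA network on a fixed finite contention graph, with exponential backoff and a common access intensity $\rho\to\infty$. Let $\kappa$ be the integer exponent that the traps predict for the stationary mean wait of a link. We prove that the wait always lies between constant multiples of $\rho^{\kappa}$ and $\rho^{\kappa+1}$. A finite test on the contention graph decides between two cases: the wait is $\rho^{\kappa+o(1)}$, or it is $\Omega(\rho^{\kappa+1/2})$. In the second case the exponent need not be an integer. For all integers $d,k\ge1$ we construct a network in which a link with non-vanishing throughput has $\kappa=d$ and waits $\Theta(\rho^{d+1-2^{-k}})$ packet durations. The upper bound $\rho^{d+1}$ is also attained for every $d\ge 1$.

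## I. INTRODUCTION

A link in a carrier-sense multiple-access (CSMA) network can have a good long-run throughput and still be shut out for long stretches. Kai and Liew [1] called this *temporal starvation* and traced it to *traps*, which are sets of states that the network rarely leaves. A visit to a trap of depth $d$ lasts $\Theta(\rho^d)$ packet durations on average. Here the access intensity $\rho$ is the mean packet duration divided by the mean backoff time.

Two quantities should be kept apart:

1) *Trap duration* - the mean length of one visit to a trap. By [1, Theorem 2], it depends on the backoff and packet distributions only through their means.
2) *Starvation duration* - the mean time $E[X_i]$ from a random instant until link $i$ next starts a packet. This is the measure of starvation proposed in [1, Appendix E], where trap durations are used to bound it from below.

This paper asks what determines the second quantity when all packets have the same length, as when saturated links send maximum-size frames.

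Small examples show that depth alone does not. In a line of three links, the middle link is frozen in a trap of depth one, yet it waits $\Theta(\rho^2)$ packet durations. If we add a fourth link that hears the middle link and one outer link, the wait *falls* to $\rho^{1+o(1)}$. In a ten-link network described in Section V, the traps again predict order $\rho$, and the wait is $\Theta(\rho^{3/2})$.

We work with exponential backoff on a fixed finite graph as $\rho\to\infty$. Write $\kappa_i$ for the exponent predicted by the traps. There are three contributions:

1. For every graph and link, fixed-length packets raise the exponent by at most one (Theorem 1).

2. For every graph and link, a finite test decides whether the exponent is raised at all. If it is, it is raised by at least one half (Theorem 2).

3. At every depth, each of the increases $\frac12,\frac34,\frac78,\dots$ occurs, and so does the increase $1$ (Theorem 3).

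**Related Work**

The equilibrium distribution of the model and its insensitivity are treated in [2]. The studies of transition times that followed [1] use exponential packet durations. They cover complete partite graphs [3], grids [4] and general multi-channel networks [5]. With a common access intensity, the mean transition time between maximum independent sets then has an integer exponent, given by a barrier height [5, Theorem 5.1].

The closest precedent that we know for our mechanism is [6]. It models the three-link line under IEEE 802.11 by a Markov chain that records the relative timing of the links, and evaluates that chain numerically. We know of no earlier work on starvation exponents for fixed-length packets on general graphs.

Our upper bounds adapt the path method for Poincaré inequalities [7]. See [8] for related variational methods for non-reversible chains. Sliding tokens come from combinatorial reconfiguration [9]. The balance of drift and diffusion behind the exponent $\frac12$ resembles the boundary layers of convection-enhanced diffusion [10].

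Section II describes the mechanism informally, and Section III gives the model. Section IV defines the test. Section V states the theorems, Section VI draws a consequence for network design, and Section VII concludes. The proofs are in the appendices.

## II. MOTIVATIONS AND QUALITATIVE OVERVIEW

This section is heuristic and is not used in the proofs. Take the mean backoff time as the unit of time, so that a packet lasts $\rho$. Each active link then has a phase on a circle of length $\rho$. The network can leave a trap only when several links are idle together, and this requires their phases to meet.

With fixed-length packets, the offset between two phases changes by only $O(1)$ per packet. If the two links have different mean pauses between packets, the offset *drifts* around the circle in about $\rho$ packets. If the mean pauses are equal, the offset *diffuses* and needs about $\rho^2$ packets. The mean trap duration does not see the difference, because a visit begins at offset zero and most diffusive visits end almost at once.

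Fractional exponents come from combining the two motions. Suppose that a drifting pair hands the channel to a diffusing pair once in every $\rho$ packets. Suppose also that the diffusing pair must hold it for $T$ packets before the starved link gets a chance. A centered random walk stays away from zero for that long with probability about $T^{-1/2}$, so the total wait is about $\rho\sqrt T$. Iterating $T\mapsto\rho\sqrt T$ from $T=\rho$ gives $\rho^{3/2},\rho^{7/4},\dots$

## III. SYSTEM MODEL

### A. The ideal CSMA network with fixed-length packets

Links are the vertices of a finite contention graph. A *state* is the independent set $S$ of active links. We write MaIS for a maximal independent set and $\alpha$ for the largest size of a state. A link is *free* if it is idle and has no active neighbor, and $\nu(S)$ is the number of free links. Each free link starts a packet at rate $1$, and each packet lasts exactly $\rho$.

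The *phase* $\theta_v$ of an active link is its remaining transmission time, in $(0,\rho]$. An idle link has phase $0$. The *configuration* $\xi_t=(S_t,\theta(t))$ is a Markov process. We identify the configurations in state $S$ with the torus $\mathbb T^S$, where $\mathbb T=\mathbb R/\rho\mathbb Z$. An *offset* is a difference of two phases.

Throughout, $\rho$ is large and $c,C$ denote positive constants that may depend on the graph but not on $\rho$. Vectors carry the maximum norm.

### B. Equilibrium analysis

Let $m$ be Lebesgue measure on each $\mathbb T^S$. Its total mass is $Z=\sum_S\rho^{|S|}=\Theta(\rho^\alpha)$. Given the initial configuration, a feasible list of start times in $[0,t]$ has density

$$\exp\Big(-\int_0^t\nu(S_r)\,dr\Big).\tag{1}$$

When the initial configuration is distributed as $m$, (1) is also the density of the start times of all packets that overlap $[0,t]$. It is unchanged by the reflection $r\mapsto t-r$. Hence $m/Z$ is stationary and the schedule of packets is time-reversible, as in [2].

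The *rate* of an event will mean its expected number of occurrences per packet duration under the unnormalized measure $m$. If $v$ is free in $S$, then

$$S\to S+v\quad\text{and}\quad S+v\to S\quad\text{both have rate }\rho^{|S|+1}.\tag{2}$$

At either transition, the phases of the links in $S$ are independent and uniform.

Fix a link $i$. Let $X_i$ be the time, in packet durations, from $0$ until $i$ next starts a packet in the stationary network.

## IV. TRAPS, TOKENS AND LAGS

### A. Definition of the trap exponent

As in [1], $G^{(h)}$ is the state-transition diagram restricted to states with at least $h$ links. A connected component of $G^{(h)}$ whose largest states have $h+d$ links, $d\ge1$, is a *trap* of *depth* $d$. These largest states are its *roots*. We call a trap of depth one *shallow*.

Two distinct MaISs lie in the same component of $G^{(h)}$ exactly when they are joined by a chain of MaISs in which consecutive members share at least $h$ links. To see this, extend each state on a path to an MaIS.

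**Definition of the trap exponent:** For an MaIS $M$ with $i\notin M$, let $h(M)$ be the least $h$ such that the component of $M$ in $G^{(h)}$ has no state containing $i$. Thus $1\le h(M)\le|M|$. Put

$$\kappa(M)=(|M|-\alpha)+(|M|-h(M)),\qquad \kappa_i=\max\Big(0,\ \max_{M\not\ni i}\kappa(M)\Big).$$

We call $M$ *critical* if $\kappa(M)=\kappa_i$.

When positive, $\kappa_i$ is the largest exponent of (probability of a trap) $\times$ (duration of the trap) among the traps that freeze $i$. It is therefore the exponent of the bound (E2) in [1]. With exponential packet durations it is the true exponent of $E[X_i]$, as recalled in Appendix B.

### B. Definition of lags

Let $M$ be a root of a shallow trap and let $v\in M$. The free links of $M-v$ form a clique, since otherwise the trap would be deeper. A *slide* replaces $v$ by one of them. Place numbered tokens on the links of $M$ and let each token follow its slides.

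**Definition of the lag:** The lag $\gamma_a\in(0,1]$ of token $a$ is the average of $1/\nu(M'-v')$ over all placements of the tokens reachable by slides. Here $M'$ is the occupied root and $v'$ is the link carrying $a$. The lag of a link in a root is the lag of its token.

The lag is the mean pause of the token between packets.

### C. Procedure to test a link

For $h\ge1$, form a graph $\Gamma_h$ with three kinds of vertices:

- the components of $G^{(h)}$;
- the *gates*, which are the non-maximal states with $h-1$ links;
- the *tied roots* $(M,\{v,v'\})$, where $M$ is a root of a shallow trap of $G^{(h)}$ and $v,v'$ are distinct links of $M$.

Its edges join:

(a) a gate $S$ to each component that contains a superset of $S$ and is not a shallow trap;

(b) a tied root $(M,\{v,v'\})$ to the gate $M\setminus\{v,v'\}$;

(c) two tied roots related by a slide, with the marked pair following its tokens;

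(d) a tied root to its trap, provided that the two marked links have different lags.

A vertex is a *target* if it is a gate or tied root containing $i$, or a component with a state containing $i$.

**Definition of the lag test:** Link $i$ *passes* if, for every critical $M$, the component of $M$ is connected in $\Gamma_{h(M)}$ to a target. Otherwise it *fails*.

## V. ANALYSIS OF STARVATION DURATION

All statements concern the model of Section III on a fixed graph, as $\rho\to\infty$.

### A. Bounds for general networks

***Theorem 1:*** For every contention graph and every link $i$,
$$c\rho^{\kappa_i}\le E[X_i]\le C\rho^{\kappa_i+1}.$$

***Proof:*** See Appendix B.

The lower bound is essentially (E2) of [1]. The new part is the upper bound: however many phase coincidences an escape requires, together they cost at most one extra factor of $\rho$.

### B. When the trap exponent is right

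***Theorem 2:*** For every contention graph and every link $i$:

(i) if $i$ passes the lag test, then $E[X_i]=\rho^{\kappa_i+o(1)}$;

(ii) if $i$ fails the lag test, then $E[X_i]\ge c\rho^{\kappa_i+1/2}$.

***Proof:*** See Appendix C.

### C. Networks with fractional exponents

**Definition of the cascade $H_{d,k}$:** Let $d,k\ge1$ be integers. The links form groups $A_1,\dots,A_{k+1}$ and $B_1,\dots,B_{k+1}$. By *twins* we mean two adjacent links in the same group.

- $A_1$ consists of a pair of twins and $d$ further links.
- Each of $A_2,\dots,A_{k+1}$ consists of a pair of twins and one further link.
- Each of $B_1,\dots,B_k$ has two links, and $B_{k+1}$ has $d+1$ links.

Every link of $A_j$ is adjacent to every link of $B_l$ when $j\le l$. The only other edges join twins. Let $H'_d$ be the bipartite graph obtained from $H_{d,2}$ by deleting one link from each pair of twins.

***Theorem 3:*** Let $i$ be a link of the last $B$-group of $H_{d,k}$ or $H'_d$. Its throughput has a positive limit, $\kappa_i=d$, and
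$$E[X_i]=\Theta\big(\rho^{\,d+1-2^{-k}}\big)\ \text{ in }H_{d,k},\qquad E[X_i]=\Theta\big(\rho^{\,d+1}\big)\ \text{ in }H'_d.$$

***Proof:*** See Appendix D.

Thus the increments $1$ in Theorem 1 and $\frac12$ in Theorem 2 are best possible at every depth. The ten-link network of Section I is $H_{1,1}$.

### D. Regular networks

***Corollary 1:*** If a critical $M$ is a root of a shallow trap of $G^{(h(M))}$ in which all lags are equal, then $E[X_i]=\Theta(\rho^{\kappa_i+1})$.

***Proof:*** See Appendix B.

This covers the regular networks of [1, Section V-E] that have traps: every link of an even ring, every even-numbered link of an odd line, and every link of the $2\times3$ grid.

In each case some maximum independent set avoids $i$ and has at least two neighbors of every outside link. This set is the only root of a shallow trap, and all its lags are $1$. Moreover $\kappa_i\le1$. For rings and lines this holds because $i$ has degree two, and for the grid because $G^{(1)}$ is connected. Hence $E[X_i]=\Theta(\rho^2)$, although the trap durations are $\Theta(\rho)$.

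## VI. A REMEDY: UNEQUAL LAGS

Suppose that, for each critical $M$, every shallow trap of $G^{(h(M))}$ has pairwise distinct lags. Then all possible edges of kind (d) are present, so a path in $G^{(h(M)-1)}$ from $M$ to a state containing $i$ gives a path to a target. Link $i$ therefore passes the test.

The condition holds trivially if there are no such shallow traps. For example, $E[X_i]=\rho^{n-1+o(1)}$ in the complete bipartite graph $K_{n,n}$ with $n\ge3$.

It can also be created by adding a competitor. The fourth link in the example of Section I changes the lags from $(1,1)$ to $(\frac12,1)$, and this lowers the exponent from $2$ to $1$.

## VII. CONCLUSION

With fixed-length packets and exponential backoff, starvation depends on the lags in shallow traps as well as on trap depth. The trap exponent is either right or too small by an amount between one half and one, and the lag test tells which. Infinitely many different amounts occur.

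We have not determined the exponent of every link that fails the test. Non-exponential backoff also remains open, as does the question of whether fractional exponents occur in unit-disk graphs.

## APPENDIX A: COMPARISON LEMMAS

Let $\tau$ be the first time $t\ge0$ at which $i$ is active. Put $u(x)=E_x[\tau]/\rho$ and $U=\int u\,dm$. For fixed $\rho$, the function $u$ is bounded: from any configuration there is a fixed positive chance that no link starts for time $\rho$ and that $i$ starts next. A link active at time $\rho$ has started in $(0,\rho]$, so

$$U/Z\le E[X_i]\le1+U/Z.\tag{A1}$$

For a set $F$ of configurations and an MaIS $M$, define
$$Q(F)=\frac1U\int_Fu^2\,dm,\qquad Q_h(M)=\rho^{h-|M|}\,Q(\mathbb T^M).$$
We write $a\approx_e b$ if $a\le C(b+e)$ and $b\le C(a+e)$.

The plan is as follows. If $i\in M$, then $Q_h(M)=0$. Lemmas 1–6 carry bounds on $Q$ from one set to another, and Lemma 7 turns them into a bound on $E[X_i]$.

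### 1. Moving along the dynamics

**Lemma 1:** For every $t\ge0$,
$$\int E_x\big[(u(x)-u(\xi_t))^2\big]\,m(dx)\le 2tU/\rho.$$
If $\Pr_x(\tau\le t\text{ or }\xi_t\in F')\ge c$ for all $x\in F$, then $Q(F)\le C(Q(F')+t/\rho)$.

**Proof:** Let $Y$ be either $u(\xi_t)$ or $u(\xi_t)\mathbf 1\{\tau>t\}$. Stationarity gives $\int E_x[Y^2]\,dm\le\int u^2dm$. The Markov property gives $u(x)-E_x[Y]\le t/\rho$. Hence
$$\int E_x[(u(x)-Y)^2]\,dm\le2\int u(x)\big(u(x)-E_x[Y]\big)\,dm\le 2tU/\rho.$$
For the second claim, take the second choice of $Y$. On the given event, $u(x)^2\le2(u(x)-Y)^2+2u(\xi_t)^2\mathbf 1\{\xi_t\in F'\}$. Take expectations, integrate over $F$ and use stationarity. □

A *pattern* $P=(P_1,\dots,P_h)$ is an ordered partition of an MaIS $M$ into nonempty blocks. The lowest-numbered link of a block is its *leader*, and the others are *followers*. Let $W(P)\subset(0,\rho]^M$ be the set on which each follower's phase is within $1$ of its leader's, as real numbers. Two patterns with the same number of blocks are *adjacent* if they differ in at most one block.

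**Lemma 2:** Let $P,P'$ be adjacent patterns on $M,M'$. Start in a state contained in $M$, with each follower's phase within $1$ of its leader's. Let $\vartheta_j$ be the phase of the leader of $P_j$. With probability at least $c$, we have $\xi_{\rho+2}\in W(P')$ and each link of $P'_j$ has phase within $1$ of $\vartheta_j$. In particular, $Q(W(P))\approx_1Q(W(P'))$.

**Proof:** Put $b_j=\max(\vartheta_j+1,2)$. Require each link of $P'_j$ to start in $(b_j,b_j+1)$, with no other starts before time $\rho+2$. This is feasible. The initial packets of $P_j$ end by time $b_j$, and only one block changes, so the state is always contained in $M$ or in $M'$.

Outside the intervals $[\vartheta_j-1,b_j+1]$, the state is $M$ or $M'$ and $\nu=0$. By (1), the event has probability at least $c$. A start at time $s$ gives phase $s-2$ at time $\rho+2$, which proves the claims about phases. The last claim follows from Lemma 1. □

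### 2. Shifting phases

For an MaIS $M$ and $y\in\mathbb R^M$, put $D(y)=U^{-1}\int_{\mathbb T^M}|u(\theta+y)-u(\theta)|^2d\theta$. The function $\sqrt D$ is even and subadditive, and

$$Q(F+y)\le2Q(F)+2D(y)\qquad(F\subset\mathbb T^M).\tag{A2}$$

**Lemma 3:** (a) $D(y)\le C(1+|y|^2)$.

(b) Suppose that $F\subset\mathbb T^M$ meets each circle in the coordinate direction $e_v$ within an arc of length $2$. Then $Q(F+je_v)\le2Q(F)+C|j|$ for integers $|j|\le\rho+1$.

**Proof:** (a) By subadditivity we may assume $|y|\le1$. We prescribe starts in $[0,\rho+2]$ from both $\theta$ and $\theta+y$.

If coordinate $v$ does not wrap around the circle, let $v$ start in $(b,b+1)$ in both cases, where $b=\max(\theta_v+1,2)$. If it wraps, one of its two phases is at most $1$ and the other is at least $\rho-1$. From the former, let $v$ start in $(1,\frac32)$ and again in $(\rho+\frac32,\rho+2)$. From the latter, let it start only in the second interval.

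The time spent outside $M$ is bounded. By (1), both laws of $\xi_{\rho+2}$ dominate $c$ times the uniform law on one common box. Average the inequality
$$|u(\theta+y)-u(\theta)|^2\le2|u(\theta+y)-u(\theta')|^2+2|u(\theta)-u(\theta')|^2$$
over $\theta'$ in this box, integrate over $\theta$, and apply Lemma 1.

(b) Write $u(\theta+je_v)-u(\theta)$ as a sum of $|j|$ unit differences and apply the Cauchy–Schwarz inequality. The intermediate translates of $F$ have bounded overlap. So the integral of the square over $F$ is at most $C|j|D(e_v)U$. □

### 3. Motion in a shallow trap

During a sojourn in a shallow trap, at most one token is idle. A link that finishes makes its token idle, and the next link to start takes that token. When a placement is needed, we put the idle token on any free link. The sojourn ends at the first time $\zeta$ at which two tokens are idle.

Let $I_a(t)$ be the idle time of token $a$ in $[0,t]$, and let $n_a(t)$ be its number of starts. Then

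$$\theta_a(t)=\theta_a(0)-t+I_a(t)+\rho\,n_a(t).\tag{A3}$$

So the offset of tokens $a,b$ changes by $I_a-I_b$ modulo $\rho$. At time $\zeta$, some offset is zero.

**Lemma 4:** From any configuration in a shallow trap, and for any $s\ge1$,
$$E\sup_{t\le\min(\zeta,s\rho)}\Big|I_a(t)-\frac{\gamma_at}{\rho+\gamma_a}\Big|^2\le Cs.$$

**Proof:** Before time $\zeta$, a token that finishes restarts before any other token finishes. Since all packets have the same length, the tokens finish in a fixed cyclic order. When link $v$ of a root $M$ finishes, the pause is exponential with mean $1/\nu(M-v)$. The successor is an independent uniform choice among the free links. Continue this sequence of updates forever, ignoring $\zeta$.

Each update has a symmetric transition matrix on the reachable placements and may leave the placement unchanged. One round of updates is therefore an irreducible finite Markov chain with uniform stationary law. The stationary mean pause of token $a$ is $\gamma_a$.

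Let $\Sigma_a(n)$ be the sum of its first $n$ pauses. By the Poisson equation for the chain, $\Sigma_a(n)-n\gamma_a$ is a bounded term plus a martingale whose increments have bounded variance. Doob's inequality gives $E\max_{n\le s+2}|\Sigma_a(n)-n\gamma_a|^2\le Cs$.

For $n=n_a(t)\le s+1$, we have $\Sigma_a(n)\le I_a(t)\le\Sigma_a(n+1)$. Also $|t-I_a(t)-n\rho|\le\rho$ by (A3). Eliminating $n$ proves the lemma. □

Shifts along the vector of lags are much cheaper than Lemma 3(a) suggests.

**Lemma 5:** Let $M$ be a root of a shallow trap, and let $\gamma\in\mathbb R^M$ be its vector of lags. For $|s|=O(\rho)$, we have $D(s\gamma)\le C(1+|s|)\log^2\rho$.

**Proof:** By subadditivity and Lemma 3, we may take $s$ to be an integer in $[1,\rho]$. Put $\Delta_s(\theta)=|u(\theta+s\gamma)-u(\theta)|$.

Call $r\in\mathbb R$ a *meeting time* of $\theta$ if two links with different lags have the same phase in $\theta+r\gamma$. There are $O(1)$ meeting times in $[-\rho,2\rho]$. For $n=2,4,8,\dots$ with $n\le s$, let $V_n$ be the set of $\theta$ with no meeting time in $[-n,2n]$. Let $V_1=\mathbb T^M$. We first prove

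$$\int_{V_n}\Delta_n^2\,d\theta\le CnU.\tag{A4}$$

For bounded $n$ this is Lemma 3(a). For large $n$, put $\ell=K\sqrt n$, where $K$ is a large constant.

Consider the shifts $y_p=3p\ell\,(1,2,\dots,|M|)$ for $0\le p\le|M|^2$. Each pair of links has its offset in $\theta+y_p$ within $\ell$ of zero for at most one $p$. So we can choose $p=p(\theta)$ for which no pair does. If $\theta\in V_n$, all offsets of $\theta+y_p+r\gamma$ then stay more than $\ell$ from zero for $0\le r\le n$. Indeed, they are constant for equal lags, and they stay at least $cn-C\ell$ from zero for unequal lags.

Start the process at $\theta+y_p$. By Lemma 4 with $K$ large, with probability at least $\frac12$ it stays in the trap until time $n\rho$, and its token phases are then within $C\ell$ of $\theta+n\gamma$. Now apply Lemma 2 with singleton blocks a fixed number of times, to return the tokens to their initial links. Thus at a deterministic time $O(n\rho)$, with probability at least $c$, the configuration is a point $\theta'\in\mathbb T^M$ with $|\theta'-\theta-n\gamma|\le C_1\ell$.

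Define
$$\omega(z)^2=\ell^{-|M|}\int_{|y|\le2C_1\ell}|u(z+y)-u(z)|^2dy.$$
Lemma 3 gives $\int\omega^2\le CnU$. If $|z-z'|\le C_1\ell$, averaging over a common neighborhood gives $|u(z)-u(z')|\le C(\omega(z)+\omega(z'))$. On the event above, therefore,
$$\Delta_n(\theta)\le|u(\theta)-u(\theta+y_p)|+|u(\theta+y_p)-u(\theta')|+C\omega(\theta')+C\omega(\theta+n\gamma).$$
Square this, take the expectation on the event, and integrate over $\theta\in V_n$ separately for each $p$. Each of the four terms contributes at most $CnU$. For the first we use Lemma 3, for the second Lemma 1, and for the last two the bound on $\int\omega^2$, with stationarity for the third. This proves (A4).

Next, call a dyadic interval $[jn,(j+1)n]\subset[0,s]$ *admissible* if $\theta+jn\gamma\in V_n$. The maximal admissible intervals tile $[0,s]$. The parent of such an interval either leaves $[0,s]$ or lies within $2n$ of a meeting time. So there are $O(1)$ of each length, and
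$$\Delta_s(\theta)^2\le C\log\rho\sum_{n}\ \sum_{0\le j<s/n}\big(\Delta_n^2\mathbf 1_{V_n}\big)(\theta+jn\gamma).$$
Integrating and using (A4), each of the $O(\log\rho)$ values of $n$ contributes at most $CsU$ to the double sum. □

### 4. Releasing the followers

**Lemma 6:** Let $P$ be a pattern on $M$ with $h$ blocks and $q=|M|-h$ followers.

(a) $Q(W(P))\approx_\rho Q_h(M)$.

(b) Suppose that $q\ne1$, or that $q=1$, $M$ is a root of a shallow trap, and the two links sharing a block have different lags. Then $Q(W(P))\approx_{\rho^\delta}Q_h(M)$ for every $\delta>0$, with constants depending on $\delta$.

**Proof:** (a) Let $F_a$ be $W(P)$ with the constraints on the first $a$ followers dropped. The set $F_{a+1}$ is the union, with bounded overlap, of $\lceil\rho\rceil$ integer translates of $F_a$ in the direction of the next follower. Lemma 3(b), used in both directions, gives $Q(F_{a+1})/\rho\approx_\rho Q(F_a)$. Iterate up to $F_q=\mathbb T^M$.

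(b) The case $q=0$ is trivial. Let $W_r$ be the set on which each follower is within circular distance $r$ of its leader. Then $W_{\rho/2}=\mathbb T^M$. The set $W_1$ contains $W(P)$ and is covered by boundedly many unit translates of it, so $Q(W_1)\approx_1Q(W(P))$.

Let $1\le r\le r'\le\min(r\rho^{\delta/2},\rho/2)$. The set $W_{r'}$ is the union, with bounded overlap, of $\Theta((r'/r)^q)$ translates of $W_r$ by vectors of length at most $r'$. For $q\ge2$, (A2) and Lemma 3(a) give
$$Q(W_{r'})/r'^{\,q}\approx_eQ(W_r)/r^q,\qquad e=r'^2/r^q\le\rho^\delta.$$

For $q=1$, the lags differ, so we can translate by vectors $s\gamma$ with $|s|\le Cr'$ instead. Lemma 5 gives the same relation with $e=(r'/r)\log^2\rho\le C\rho^\delta$.

In both cases, $\lceil2/\delta\rceil$ such steps lead from $r=1$ to $r=\rho/2$. □

**Lemma 7:** $E[X_i]\le C\big(1+\max_{M\not\ni i}\rho^{\kappa(M)}Q_{h(M)}(M)\big)$.

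**Proof:** By Lemma 2 with singleton blocks, from any configuration the state at time $\rho+2$ is an MaIS with probability at least $c$. Lemma 1, stationarity and the Cauchy–Schwarz inequality give
$$cU\le\sum_M\int_{\mathbb T^M}u\,dm+C\sqrt{ZU}.$$
For $i\notin M$, the Cauchy–Schwarz inequality also gives
$$\Big(\int_{\mathbb T^M}u\,dm\Big)^2\le\rho^{|M|}\,U\,Q(\mathbb T^M)=U\rho^{\alpha+\kappa(M)}Q_{h(M)}(M).$$
Solve for $U/Z$ and use (A1). □

## APPENDIX B: PROOF OF THEOREM 1

**Lower bound.** Starts of $i$ are at least one packet duration apart, so $E[X_i]\ge\frac12$. Let $i\notin M$ and $h=h(M)$. From state $M$, link $i$ cannot start before a transition into a state with $h-1$ links. By (2), such transitions from states with $h$ links have rate $O(\rho^h)$.

So the trajectories that start in $\mathbb T^M$ and have $\tau\le T\rho$ have $m$-measure at most $CT\rho^h$. For $T=c\rho^{|M|-h}$, this is at most half of $m(\mathbb T^M)$. Hence $E[X_i]\ge c\rho^{\kappa(M)}$.

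**Upper bound.** By the minimality of $h=h(M)$, there are distinct MaISs $M=M_0,\dots,M_p$ with $i\in M_p$ and $|M_a\cap M_{a+1}|\ge h-1$. For each $a$, choose $S\subset M_a\cap M_{a+1}$ of size $h-1$. The singletons of $S$, together with the block $M_a\setminus S$ or the block $M_{a+1}\setminus S$, form two adjacent patterns.

Lemmas 2 and 6(a) give

$$Q_h(M_a)\approx_\rho Q_h(M_{a+1}).\tag{B1}$$

Since $Q_h(M_p)=0$, we obtain

$$Q_{h(M)}(M)\le C\rho.\tag{B2}$$

Lemma 7 completes the proof. □

**Proof of Corollary 1.** Given the state $M$, with probability at least $c$ all offsets are at least $c\rho$ from zero. By Lemma 4, the sojourn then lasts $c'\rho^2$ packet durations with probability at least $\frac12$, for a small constant $c'$. Hence $E[X_i]\ge c\rho^{|M|-\alpha+2}=c\rho^{\kappa_i+1}$. Theorem 1 gives the matching upper bound. □

**Remark on exponential packets.** In that model, (2) and the lower bound are unchanged. Also $E[X_i]=1+U/Z$, since the links not adjacent to $i$ stay in equilibrium while $i$ transmits. The Dirichlet identity, summed over the edges of the state diagram, is
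$$\sum\rho^{|S|+1}\big(u(S+v)-u(S)\big)^2=U.$$
It gives $u(M)^2\le C\rho^{-h(M)}U$, and $|u(S)-u(M)|^2\le C\rho^{-|S|}U$ for $S\subset M$. Substituting in $U=\sum_S\rho^{|S|}u(S)$ gives $E[X_i]=\Theta(\rho^{\kappa_i})$.

## APPENDIX C: PROOF OF THEOREM 2

### 1. Links that pass the test

By (B2), a non-critical $M$ contributes $O(\rho^{\kappa_i})$ in Lemma 7. In view of Theorem 1, it suffices to prove $Q_h(M)\le C\rho^\delta$ for each critical $M$, with $h=h(M)$ and any $\delta>0$.

We give each vertex of $\Gamma_h$ a *value*, defined up to $\approx_1$:

- A component has value $Q_h(M')$, for any MaIS $M'$ in it. The choice does not matter, by (B1) with $h+1$ in place of $h$, divided by $\rho$.
- A gate $S$ has value $Q(W(P))$, where $P$ consists of the singletons of $S$ and the block $M'\setminus S$, for any MaIS $M'\supset S$. The choice does not matter, by Lemma 2.
- A tied root has value $Q(W(P))$, where $P$ consists of the marked pair and singletons.

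Targets have value $O(1)$. We show that the values at the two ends of each edge are related by $\approx_{\rho^\delta}$. For edges of kinds (b) and (c), this is Lemma 2. For kind (d), it is Lemma 6(b).

For kind (a), choose an MaIS $M'\supset S$ in the component. If $|M'|\ne h+1$, Lemma 6(b) applies. If $|M'|=h+1$, the component has depth at least two, because it is not shallow. Follow a chain of MaISs in the component from $M'$ to its first member $M''$ with at least $h+2$ links.

All earlier members have $h+1$ links, so each step removes exactly one link. Put the added links in the block of the removed one. This gives a chain of adjacent patterns with $h$ blocks, ending at a pattern on $M''$ with $q\ge2$. Lemmas 2 and 6(b) apply to it.

Following a path to a target now gives $Q_h(M)\le C\rho^\delta$. □

### 2. Links that fail the test

Let $M$ be critical, put $h=h(M)$, and suppose that the component $\mathcal C$ of $M$ is not connected to a target in $\Gamma_h$.

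A sojourn in a shallow trap of $G^{(h)}$ begins from a gate and ends at a gate. Its *entry pair* is the pair of tokens outside the first gate, and its *exit pair* is the pair outside the second. Call the sojourn *bad* if the two pairs differ and at least one of them consists of two tokens with equal lags.

**Step 1: Bad sojourns have rate $O(\rho^{h-1/2})$.** By time reversal, it suffices to count those whose entry pair $\{a,b\}$ has equal lags. Put $w=\sqrt\rho$, and call a pair *close* if its offset is within $2w$ of zero. Let $c_0$ be a small constant. We first bound the rates of two other kinds of sojourn.

(I) *Sojourns at whose end a pair other than the exit pair is close.* At an exit, the $h-1$ remaining phases are independent and uniform. By (2), the rate is $O(\rho^hw/\rho)$.

(II) *Sojourns in which some pair is close for at least $c_0\rho$ packet durations.* The configurations in shallow traps with a close pair have $m$-measure $O(\rho^hw)$. By stationarity, the rate is again $O(\rho^hw/\rho)$.

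The offset of the entry pair is $\psi=I_a-I_b$, which starts at zero and is continuous. A bad sojourn that is not of kind (I) must therefore reach $|\psi|=w$.

Apply Lemma 4 at the first time that $|\psi|=w$. With conditional probability at least $\frac12$, $|\psi|$ stays in $[w/2,3w/2]$ until the sojourn ends or $c_0\rho$ further packet durations have passed. In the first case $\{a,b\}$ is close but is not the exit pair, so the sojourn is of kind (I). In the second case it is of kind (II).

So the sojourns that reach $|\psi|=w$ have rate at most twice the total rate of kinds (I) and (II). This proves Step 1.

**Step 2: Link $i$ needs a rare event.** Start in $\mathbb T^M$. We claim that $i$ cannot become active before one of the following occurs:

1) a transition into a state with $h-2$ links;
2) the beginning of a bad sojourn;
3) if $\mathcal C$ is shallow, the end of the initial sojourn through a pair with equal lags.

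Until then, the state alternates between components of $G^{(h)}$ and gates. The first gate is connected to $\mathcal C$ in $\Gamma_h$, by an edge (a) or by edges (d) and (b). Successive gates are also connected:

- across a component that is not a shallow trap, by edges (a);
- across a shallow trap with the same entry and exit pair, by edges (b) and (c);
- across a shallow trap in which each of the two pairs has unequal lags, by edges (b) and (d).

If $i$ became active, the state would lie in a component containing $i$ that was entered from one of these gates. If that component is not shallow, it is a target adjacent to the gate. If it is shallow, edges (b) and (c) lead from the gate to a tied root containing $i$. Both contradict the choice of $M$.

**Step 3: Conclusion.** Let $T=c_1\rho^{|M|-h+1/2}$. By (2) and Step 1, the trajectories on which event 1) or 2) occurs within $T$ packet durations have $m$-measure at most $CT\rho^{h-1/2}=Cc_1\rho^{|M|}$.

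If $\mathcal C$ is shallow, then $T=c_1\rho^{3/2}$. By Lemma 4, with probability $1-o(1)$ no equal-lag offset moves by more than $\rho^{7/8}$ in this time during the initial sojourn. The initial offsets are uniform, so event 3) occurs in this time with probability $o(1)$.

For small $c_1$, it follows that $\Pr(\tau>T\rho\mid S_0=M)\ge\frac12$. Hence $E[X_i]\ge c\rho^{|M|-\alpha}T\ge c\rho^{\kappa_i+1/2}$. □

## APPENDIX D: PROOF OF THEOREM 3

### 1. The states of the cascade

Each MaIS of $H_{d,k}$ has a *type* $j\in\{0,\dots,k+1\}$. It consists of $B_1\cup\dots\cup B_j$ and one maximal independent subset of each of $A_{j+1},\dots,A_{k+1}$. Types $0$ and $k+1$ have $\alpha=2k+d+1$ links, and the other types have $2k+2$. Since $i$ lies in a maximum independent set, its throughput has a positive limit.

Put $h=2k+1$. MaISs of the same type are connected in $G^{(h)}$ by exchanging twins. MaISs of different types share at most $2k$ links, and those of consecutive types can share exactly $2k$. Hence $h(M)=h$ for every $M$ of type at most $k$. We get $\kappa(M)=d$ for type $0$ and $\kappa(M)=2-d\le d$ for types $1,\dots,k$. So $\kappa_i=d$. The same statements hold in $H'_d$, with $k=2$.

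In $H_{d,k}$, types $1,\dots,k$ are shallow traps, and so is type $0$ if $d=1$. In these traps a twin has lag $\frac12$ and every other link has lag $1$.

### 2. Upper bound for $H_{d,k}$

Let $\Lambda_j$ be the largest value of $Q(\mathbb T^M)$ over $M$ of type $j$. Put $\beta_j=1-2^{-(k+1-j)}$. We prove $\Lambda_j\le C\rho^{2\beta_j}$ for $j=k,\dots,1$, and then $\Lambda_0\le C\rho^{d+\beta_1}$.

**Step 1: $\Lambda_k\le C\rho$.** Let $M$ have type $k$. Let $F\subset\mathbb T^M$ be the set on which the offset of $B_k$ is at least $K\sqrt\rho$ from zero.

Until $B_k$ or $A_{k+1}$ is entirely idle, the links of $B_1,\dots,B_k$, the pair of twins in $A_{k+1}$ and the single link of $A_{k+1}$ run as independent on–off processes. Let these processes run from $F$ until time $10\rho^2$. By Kolmogorov's inequality, for large $K$ the offset of $B_k$ avoids zero with probability at least $\frac34$.

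By the law of large numbers, the idle times of the single link and of the pair of twins are $(10+o(1))\rho$ and $(5+o(1))\rho$, with probability $1-o(1)$. By (A3), the twins then make at least two more starts than the single link. So some two consecutive starts of the twins have no start of the single link between them. Just before the second of these, $A_{k+1}$ is entirely idle.

When this first happens, $i$ is free, and it starts within one time unit with probability at least $c$. Lemma 1 with $F'=\emptyset$ gives $Q(F)\le C\rho$. A shift of length $3K\sqrt\rho$ moves the complement of $F$ into $F$. So (A2) and Lemma 3(a) give $\Lambda_k\le C\rho$.

**Step 2: From type $j$ to type $j-1$.** Let $1\le j\le k$ and assume $\Lambda_j\le C\rho^{2\beta_j}$. Let $M'$ have type $j-1$, and put $M=(M'\setminus A_j)\cup B_j$. Let $P$ and $P'$ be the adjacent patterns on $M$ and $M'$ whose only non-singleton blocks are $B_j$ and $M'\cap A_j$.

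Let $v$ be the follower in $B_j$, and put $w=\lceil\rho^{\beta_j}\rceil$. Lemma 3(b) gives $Q(W(P))\le2Q(W(P)+ae_v)+Cw$ for integers $0\le a<w$. These translates have bounded overlap, so averaging gives
$$Q(W(P))\le C(\Lambda_j/w+w)\le C\rho^{\beta_j}.$$

By Lemma 2, the same bound holds for $W(P')$. The pattern $P'$ has either $q\ge2$, or $q=1$ with lags $\frac12$ and $1$. Lemma 6(b) with $\delta=\frac12$ gives $Q_h(M')\le C\rho^{\beta_j}$.

For $j\ge2$, this says $\Lambda_{j-1}\le C\rho^{1+\beta_j}=C\rho^{2\beta_{j-1}}$. For $j=1$, it says $\Lambda_0\le C\rho^{d+\beta_1}$.

Thus $Q_h(M)\le C\rho^{\beta_1}$ for all types up to $k$. Lemma 7 gives $E[X_i]\le C\rho^{d+1-2^{-k}}$.

### 3. A test-function bound

Let $\Omega$ be the set of configurations in which $B_{k+1}$ is idle. Let $f$ be a $C^1$ function of the phases on $\Omega$, with values in $[0,1]$ and equal to $1$ in the MaISs of type $0$. Put $f=0$ outside $\Omega$.

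Idle links have phase $0$, so $f$ does not jump when a packet ends in $\Omega$. There the generator is
$$\mathcal Lf=-\sum_{v\text{ active}}\partial_vf+\sum_{v\text{ free}}\big[f(\theta+\rho e_v)-f(\theta)\big].$$

Put $J=\int_\Omega|\mathcal Lf|\,dm$. Apply Dynkin's formula up to the exit from $\Omega$ and use stationarity. The trajectories that start in type $0$ and leave $\Omega$ by time $t$ then have $m$-measure at most $tJ$. Type $0$ has measure at least $\rho^\alpha$. Taking $t=\rho^\alpha/(2J)$ gives

$$E[X_i]\ge c\rho^{\alpha-1}/J=c\rho^{2k+d}/J.\tag{D1}$$

Our test functions depend on the offsets $\psi=\theta_v-\theta_{v'}$ of two-link groups $\{v,v'\}$, and have period $\rho+1$ in each offset. If both links are active, the group contributes nothing to $\mathcal Lf$. If only $v'$ is active, then $v$ is free, and the group contributes

$$\partial_\psi f(\psi)+f(\psi+\rho)-f(\psi)=\partial_\psi f(\psi)+f(\psi-1)-f(\psi).\tag{D2}$$

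This is bounded by the maximum of $|\partial_\psi^2f|$ within distance $1$ of $\psi$. The case in which only $v$ is active is symmetric.

### 4. Lower bound for $H_{d,k}$

Put $\epsilon=2^{-k}$ and $w_l=\rho^{1-2^{l-1}\epsilon}$ for $1\le l\le k$. Then

$$\prod_{l<j}(w_l/\rho)=\rho^{-(2^{j-1}-1)\epsilon}\qquad(1\le j\le k+1).\tag{D3}$$

Choose smooth $(\rho+1)$-periodic functions $g_l$ with values in $[0,1]$ and $|g_l''|\le Cw_l^{-2}$. Let $g_l$ equal $1$ on $[-1,1]$ and vanish at distance $w_l$ or more from $(\rho+1)\mathbb Z$. Take $f=\prod_{l\le k}g_l(\psi_l)$, where $\psi_l$ is the offset of $B_l$.

A start in an idle group $B_l$ with $l\le k$ moves $\psi_l$ from $0$ to $\pm1$ modulo $\rho+1$, and does not change $f$. Two kinds of contribution to $J$ remain.

i) *Exactly one link of $B_j$ is active, for some $j\le k$.* The term (D2) is $O(w_j^{-2})$. We bound the measure of its support by a product over the layers $A_l\cup B_l$. The groups $A_1,\dots,A_j$ are idle. Each layer $l<j$ contributes $O(\rho w_l)$, and layer $j$ contributes $O(w_j)$. Each of the $k+1-j$ later layers has at most two active links and contributes $O(\rho^2)$. By (D3), the total contribution to $J$ is at most
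$$C\rho^{2k}\,w_j^{-1}\prod_{l<j}(w_l/\rho)=C\rho^{2k-1+\epsilon}.$$

ii) *A link of $B_{k+1}$ starts.* All the $A$-groups are then idle. By (D3), the contribution is at most $C\prod_{l\le k}\rho w_l=C\rho^{2k-1+\epsilon}$.

So $J\le C\rho^{2k-1+\epsilon}$, and (D1) gives $E[X_i]\ge c\rho^{d+1-2^{-k}}$.

### 5. The network $H'_d$

The upper bound is Theorem 1. For the lower bound, let $\psi_1,\psi_2,\phi_2,\phi_3$ be the offsets of the two-link groups $B_1,B_2,A_2,A_3$. Put
$$g(x)=(\rho+1)^2\sin^2\frac{\pi x}{\rho+1},\qquad R=1+g(\psi_1)+g(\psi_2)+g(\phi_2)+g(\phi_3),$$
and take $f=1-(g(\psi_1)+g(\psi_2))/R$.

Since $|g'|\le C\sqrt g$ and $|g''|\le C$, the second derivative of $f$ in each offset is $O(1/R)$. A unit change in an offset changes $R$ by at most a constant factor. It follows that $|\mathcal Lf|\le C/R$, because each kind of term obeys this bound:

- The terms (D2) are controlled by second derivatives.
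- So is a start in an idle two-link group among these four, since $g'(0)=0$.
- A start in $B_3$ requires all the $A$-groups to be idle, and then $f=1/R$.

If $A_1$ has an active link, all the $B$-groups are idle and blocked, so $\mathcal Lf=0$. Otherwise each of the three layers has at most two active links. With six active links, the state is maximal and again $\mathcal Lf=0$.

With five active links, three offsets vary independently, and
$$\int\frac{dm}{R}\le C\rho^2\int_{[0,\rho]^3}\frac{dx}{1+|x|^2}\le C\rho^3.$$
With four active links, at least one offset varies, so the integral is at most $C\rho^3\int_{\mathbb R}(1+x^2)^{-1}dx$. States with fewer links have measure $O(\rho^3)$.

Hence $J\le C\rho^3$, and (D1) with $k=2$ gives $E[X_i]\ge c\rho^{d+1}$. □
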